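# SHARP SAMPLE SIZE LIMITS OF MULTI-ANTENNA DETECTION IN UNCORRELATED SUB-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calibrated array has uncorrelated noise channels, but these channels need not be independent. This paper determines the worst-case cost of that distinction for detecting one source at a fixed signal-to-noise ratio (SNR) $\rho\ne1$, as the number of antennas $M$ grows. The snapshots are independent, and the noise of each channel is $\sigma^2$-sub-Gaussian with unit power. At fixed error levels, the largest eigenvalue detector needs asymptotically $\sigma^2M\log^2M/(4[(1+\rho)\log(1+\rho)-\rho])$ samples. For $\rho<1$, the best of all detectors needs $\sigma^2M\log^2M/(4[-\log(1-\rho)-\rho])$ samples, and a simple reweighting of the snapshots attains this limit. For $\rho>1$, the optimal sample size drops to order $M$. The results extend to arbitrarily small false-alarm levels. For $\sigma=1$ and a Gaussian signal, the lower bounds hold even when the noise of every single channel is exactly Gaussian.

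***Index Terms*—** Sensor array, spectrum sensing, random matrix, minimax detection, sub-Gaussian random variables

## 1. INTRODUCTION

A cognitive radio that knows neither the waveform nor the channel of a transmitter can still detect it from the spatial structure of the received samples. The standard statistic for this purpose is the largest eigenvalue $\hat\lambda_1$ of the sample covariance matrix (SCM). Since the noise distribution is rarely known, it is important to know how many samples $N$ guarantee reliable detection over a whole class of noises.

Heimann, Leshem, Zehavi and Weiss [1] gave error bounds for the $\hat\lambda_1$ detector with calibrated, uncorrelated, sub-Gaussian (SG) noise channels. Their false-alarm bound becomes effective when $N$ is of order $M^2$. Its proof factors an expectation over the channels [1, eq. (24)], and so uses independence. If the channels are independent, or more generally if all projections of the noise vector are uniformly SG, then order $M$ samples suffice [2]; see also [3].

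Here we keep only the per-channel hypotheses stated in [1]. They can be verified from single channels and their correlations, and they allow interference that reaches all antennas at once. Under these hypotheses, matrix Bernstein inequalities for unbounded summands [4–7] show that $O(M\log^2M)$ samples suffice. The classical coupon collector example shows that the SCM may need order $M\log M$ samples [2, 8]. To our knowledge, neither the correct order for the SCM nor a superlinear lower bound for arbitrary detectors was known in this model.

Lower bounds in spectrum sensing usually take the form of SNR walls, which arise when the noise power or coloring is uncertain [9, 10]. We borrow from [9] the idea of hiding the signal inside an admissible noise. In our model, however, the noise covariance is known exactly, so there is no wall and the question is the sample size.

This paper makes three contributions. First, we find the worst-case sample size of the $\hat\lambda_1$ detector for large $M$, including its leading constant. Second, for SNR below 0 dB we find the corresponding constant for the best of all detectors, and give a detector that attains it. The two constants agree in the low-SNR limit. Third, we show that above 0 dB a semidefinite program needs only order $M$ samples at fixed error levels, so that $\hat\lambda_1$ loses a factor of order $\log^2M$.

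Section 2 defines the model and the detectors. Section 3 states and proves the limits. Section 4 evaluates the constants and gives a four-antenna example, and Section 5 concludes.

## 2. PROBLEM FORMULATION

A complex random variable (RV) $z$ is called $\sigma^2$-SG if

$$\mathbb E\,e^{2\Re(\bar az)}\le e^{\sigma^2|a|^2}\qquad\text{for all }a\in\mathbb C. \tag{1}$$

Thus $\mathcal{CN}(0,1)$ is 1-SG. Fix $\sigma\ge1$. Let $\mathcal V_M$ be the class of distributions of vectors $\boldsymbol v\in\mathbb C^M$ such that

- $\boldsymbol v$ is circularly symmetric, that is, $a\boldsymbol v$ has the law of $\boldsymbol v$ whenever $|a|=1$;
- $\mathbb E\,\boldsymbol v\boldsymbol v^H=\boldsymbol I$;
- each coordinate $v_i$ is $\sigma^2$-SG.

The receiver observes $N$ snapshots and must decide between

$$\mathcal H_0:\ \boldsymbol x[n]=\boldsymbol v[n],\qquad \mathcal H_1:\ \boldsymbol x[n]=\boldsymbol v[n]+\sqrt\rho\,\boldsymbol u\,s[n]. \tag{2}$$

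The $\boldsymbol v[n]$ are i.i.d. with an unknown law in $\mathcal V_M$. The unit vector $\boldsymbol u$ is unknown, and $\rho>0$ is the total received SNR, denoted $\|\boldsymbol h\|^2\Gamma$ in [1]. The $s[n]$ are i.i.d. and independent of the noise. Their law is any fixed circularly symmetric, unit-power, $\sigma^2$-SG law, for example Gaussian or constant envelope. The detector may know this law, as well as $\rho$ and $\sigma$.

We write $P_{FA}$ for the supremum of the false-alarm probability over $\mathcal V_M$, and $P_{MD}$ for the supremum of the misdetection probability over $\mathcal V_M$ and $\boldsymbol u$. The requirement is

$$P_{FA}\le\alpha,\qquad P_{MD}\le\beta, \tag{3}$$

where $\beta\in(0,1/2)$ is fixed and $\alpha\in(0,1/2]$ may depend on $M$ arbitrarily.

For samples $\boldsymbol y[n]$, write $\hat{\boldsymbol R}_y=\frac1N\sum_n\boldsymbol y[n]\boldsymbol y^H[n]$. Each detector below declares $\mathcal H_1$ when its statistic exceeds a threshold $\delta$. The first statistic is $\hat\lambda_1=\lambda_1(\hat{\boldsymbol R}_x)$. The second is the *weighted* statistic, defined for $0<\kappa\le1$ by

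$$T_\kappa=\lambda_1\Big(\frac1N\sum_{n=1}^N\omega(\boldsymbol x[n])\,\boldsymbol x[n]\boldsymbol x^H[n]\Big),\qquad \omega(\boldsymbol x)=\begin{cases}1,&\|\boldsymbol x\|^2\le M\sqrt{\log M},\\ \kappa,&\text{otherwise.}\end{cases} \tag{4}$$

Note that $T_1=\hat\lambda_1$. Down-weighting large snapshots is familiar from robust sensing [11]; the issue here is the right weight. The third is the *clipped* statistic

$$T_{\rm clip}=\max_{\boldsymbol Q\succeq0,\ \operatorname{tr}\boldsymbol Q=1}\ \frac1N\sum_{n=1}^N\min\{\boldsymbol x^H[n]\boldsymbol Q\boldsymbol x[n],\,\xi\}. \tag{5}$$

It is the value of a semidefinite program, and equals $\hat\lambda_1$ when $\xi=\infty$.

Let $N_\lambda$ be the least $N_0$ such that, for every $N\ge N_0$, the $\hat\lambda_1$ detector satisfies (3) with some threshold. Let $N_{\rm opt}$ be the least $N$ for which some detector, possibly randomized, satisfies (3).

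Logarithms are natural. Put

$$\ell=\log M,\qquad L=\log(M/\alpha),\qquad t=\min\{\ell,L/2\},$$

$$\Lambda=\max_{0\le r\le\ell}r(L-r)=t(L-t)=\begin{cases}\frac14\log^2(M/\alpha),&\alpha\ge1/M,\\[2pt] \log M\,\log(1/\alpha),&\alpha\le1/M.\end{cases} \tag{6}$$

We will use $\ell/2\le t\le\ell$, $L-t\ge L/2$ and $\Lambda\ge\ell L/4$. Finally, let

$$H(\delta)=\delta\log\delta-\delta+1,\qquad D(\rho)=-\log(1-\rho)-\rho. \tag{7}$$

All limits are taken as $M\to\infty$. Error terms are uniform in $\alpha$, $\boldsymbol u$ and the noise law, and may depend on the fixed parameters.

## 3. NEW PERFORMANCE LIMITS

**Theorem 1** (Limit of the largest eigenvalue detector)**.** *Fix $\delta>1$ and $c>0$. For all large $M$, the $\hat\lambda_1$ detector with threshold $\delta$ satisfies:*

*(a) if $cH(\delta)>1$ and $N\ge c\sigma^2M\Lambda$, then $P_{FA}\le\alpha$;*

*(b) if $cH(\delta)<1$ and $N=\lfloor c\sigma^2M\Lambda\rfloor$, then $P_{FA}>\alpha$.*

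*Moreover, for every fixed $\rho>0$,*

$$N_\lambda=(1+o(1))\,\frac{\sigma^2M\Lambda}{H(1+\rho)}. \tag{8}$$

**Theorem 2** (Limit of all detectors below 0 dB)**.** *For fixed $0<\rho<1$,*

$$N_{\rm opt}=(1+o(1))\,\frac{\sigma^2M\Lambda}{D(\rho)}. \tag{9}$$

*This is attained by $T_\kappa$ with a suitable threshold and*

$$\kappa=\frac{1-\rho}{\rho}\log\frac1{1-\rho}. \tag{10}$$

*If $N\le c\sigma^2M\Lambda$ for a fixed $c<1/D(\rho)$, then every detector with $P_{FA}\le\alpha$ has $P_{MD}\ge1-\alpha-o(1)$.*

**Theorem 3** (Limit of all detectors above 0 dB)**.** *For fixed $\rho>1$,*

$$N_{\rm opt}=\Theta\big(M+\log(1/\alpha)\big). \tag{11}$$

*This order is attained by $T_{\rm clip}$ with constant $\xi$ and $\delta$.*

*Remark 1.* For $\sigma=1$ and a Gaussian signal, every noise used in the lower bounds has exactly $\mathcal{CN}(0,1)$ coordinates. The theorems therefore hold unchanged for this smaller noise class.

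*Remark 2.* Suppose $N/(M\log^2M)\to\infty$. Choosing $\alpha$ in Theorem 1 so that $N=c\sigma^2M\Lambda$, with $c$ on either side of $1/H(\delta)$, gives the exact exponent

$$-\log P_{FA}=(1+o(1))\,\frac{N\,H(\delta)}{\sigma^2M\log M}. \tag{12}$$

For $\sigma=1$ and $N/M^2\to\infty$, the bound of [1, Theorem 2] has exponent $(1+o(1))N(\delta-1)^2/(2M)$, which is larger by a factor of order $\log M$. Hence the independence used in its proof cannot be replaced by lack of correlation.

*Remark 3.* For fixed $\alpha$, truncating the snapshots and applying the matrix Chernoff bound [12] gives the sample size $(1+o(1))\sigma^2M\log^2M/H(\delta)$. This is four times the true value. The reason is that stronger bursts are rarer, so they can carry appreciable power in fewer directions. Our proof uses a different Chernoff parameter on each member of a nested family of subspaces.

We first prove three lemmas for the upper bounds, and then construct the noises for the lower bounds. The first lemma is a variant of Tropp's argument [12].

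**Lemma 1** (Chernoff bound with a matrix parameter)**.** *Let $\boldsymbol y[n]$ be i.i.d. copies of $\boldsymbol y$. Let $\boldsymbol G\succ0$, $\theta>0$ and $\phi(r)=(e^{\theta r}-1)/r$, with $\phi(0)=\theta$. If $\mathbb E[\phi(\boldsymbol y^H\boldsymbol G^{-1}\boldsymbol y)\,\boldsymbol y\boldsymbol y^H]\preceq\gamma\boldsymbol I$, then*

$$\mathbb P\{\lambda_1(\hat{\boldsymbol R}_y)>\delta\}\le\operatorname{tr}\exp\big(-N(\theta\delta-\gamma)\boldsymbol G^{-1}\big).$$

*Proof.* Let $\tilde{\boldsymbol y}=\boldsymbol G^{-1/2}\boldsymbol y$. By congruence, the event implies that $\boldsymbol S=\theta\sum_n\tilde{\boldsymbol y}[n]\tilde{\boldsymbol y}^H[n]-N\theta\delta\boldsymbol G^{-1}$ has a positive eigenvalue. Its probability is thus at most $\mathbb E\operatorname{tr}e^{\boldsymbol S}$. For independent Hermitian matrices $\boldsymbol X_n$, [12, Lemma 3.4] states that

$$\mathbb E\operatorname{tr}\exp\sum_n\boldsymbol X_n\le\operatorname{tr}\exp\sum_n\log\mathbb Ee^{\boldsymbol X_n}.$$

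Apply this to $\boldsymbol S$, which has one deterministic summand. For the others,

$$\log\mathbb Ee^{\theta\tilde{\boldsymbol y}\tilde{\boldsymbol y}^H}=\log\big(\boldsymbol I+\mathbb E[\phi(\|\tilde{\boldsymbol y}\|^2)\tilde{\boldsymbol y}\tilde{\boldsymbol y}^H]\big)\preceq\gamma\boldsymbol G^{-1}.$$

Monotonicity of the trace exponential completes the proof. □

**Lemma 2** (False alarms of the weighted detector)**.** *Fix $0<\kappa\le1$ and $\theta,\delta,c>0$ such that*

$$c\,\big[\theta\delta-\max\{\theta,\ e^{\kappa\theta}-1\}\big]>1. \tag{13}$$

*For all large $M$ and all $N\ge c\sigma^2M\Lambda$, the detector $T_\kappa$ with threshold $\delta$ has $P_{FA}\le\alpha$.*

*Proof.* Choose $\delta'<\delta$ and $\varepsilon>0$ so that the left side of (13), with $\delta'$ in place of $\delta$, exceeds $1+2\varepsilon$. Put $\eta=(\sqrt\delta-\sqrt{\delta'})^2$.

*Step 1: levels.* Averaging (1) over $a\sim\mathcal{CN}(0,b/\sigma^2)$ shows that a $\sigma^2$-SG RV satisfies

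$$\mathbb E\,e^{b|z|^2/\sigma^2}\le(1-b)^{-1},\qquad0\le b<1. \tag{14}$$

By convexity, $q=\|\boldsymbol v\|^2/(\sigma^2M)$ satisfies $\mathbb Ee^{bq}\le(1-b)^{-1}$, whatever the dependence between the channels. Define the level of $\boldsymbol v$ as $k(\boldsymbol v)=\lfloor q\rfloor+1$, and let $\boldsymbol R_k=\mathbb E[\boldsymbol v\boldsymbol v^H1\{k(\boldsymbol v)=k\}]$. Markov's inequality with $b=1-1/k$ gives $\mathbb P\{q\ge k-1\}\le ke^{2-k}$. Hence

$$\operatorname{tr}\boldsymbol R_k\le\sigma^2Mk^2e^{2-k}. \tag{15}$$

Let $K=\lceil2\ell\rceil$. For $k\le K$, let $E_k$ be the span of the eigenvectors of $\boldsymbol R_k$ whose eigenvalues exceed $\ell^{-2}$. For $k>K$, let $E_k=\{0\}$. By (15), for a constant $C\ge1$,

$$\dim E_k\le C\ell^4Me^{-k}. \tag{16}$$

Write $\boldsymbol v=\boldsymbol p+\boldsymbol r$, where $\boldsymbol p$ is the orthogonal projection of $\boldsymbol v$ onto $E_{k(\boldsymbol v)}$. Put $\boldsymbol y=\sqrt{\omega(\boldsymbol v)}\,\boldsymbol p$. Since $\omega\le1$, the triangle inequality for the operator norm gives

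$$\sqrt{T_\kappa}\le\sqrt{\lambda_1(\hat{\boldsymbol R}_y)}+\sqrt{\lambda_1(\hat{\boldsymbol R}_r)}. \tag{17}$$

*Step 2: the residual.* The matrix $\mathbb E[\boldsymbol r\boldsymbol r^H1\{k(\boldsymbol v)=k\}]$ has norm at most $\ell^{-2}$ for $k\le K$, and at most $\operatorname{tr}\boldsymbol R_k$ for $k>K$. So for every fixed $\theta_0\ge0$,

$$\big\|\mathbb E[e^{\theta_0k(\boldsymbol v)/\ell}\boldsymbol r\boldsymbol r^H]\big\|\le\frac{Ke^{\theta_0K/\ell}}{\ell^2}+\sum_{k>K}\sigma^2Mk^2e^{2-k+\theta_0k/\ell}=o(1). \tag{18}$$

Apply Lemma 1 to $\boldsymbol r$ with parameter $\theta_0$ and $\boldsymbol G=\sigma^2M\ell\boldsymbol I$. Since $\phi(r)\le\theta_0e^{\theta_0r}$, (18) allows $\gamma=1$ for large $M$. Choose $\theta_0$ so that $c(\theta_0\eta-1)\ge8$. Using $\Lambda\ge\ell L/4$, we obtain

$$\mathbb P\{\lambda_1(\hat{\boldsymbol R}_r)>\eta\}\le Me^{-2L}\le\alpha/2. \tag{19}$$

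*Step 3: the main part.* Set $V_0=\mathbb C^M$, $V_k=E_k+\dots+E_K$ for $1\le k\le K$, and $V_{K+1}=\{0\}$. Let $W_k$ be the orthogonal complement of $V_{k+1}$ in $V_k$. Then $\mathbb C^M=W_0\oplus\dots\oplus W_K$, and each $\dim W_k$ obeys the bound in (16).

Put $m=\lceil\ell^{3/4}\rceil$, and now let $\boldsymbol G$ act on $W_k$ as multiplication by $\sigma^2M\max\{k,m\}$. If $k(\boldsymbol v)>K$ then $\boldsymbol p=0$. Otherwise $\boldsymbol p\in V_{k(\boldsymbol v)}$, so

$$\boldsymbol p^H\boldsymbol G^{-1}\boldsymbol p\le\frac{\|\boldsymbol v\|^2}{\sigma^2M\max\{k(\boldsymbol v),m\}}.$$

This is always at most 1, and it is at most $\ell^{-1/4}$ when $\|\boldsymbol v\|^2\le M\sqrt\ell$. Take $\phi$ with parameter $\theta$. It is increasing, so

$$\phi(\boldsymbol y^H\boldsymbol G^{-1}\boldsymbol y)\,\boldsymbol y\boldsymbol y^H\preceq\max\{\phi(\ell^{-1/4}),\ \kappa\phi(\kappa)\}\,\boldsymbol p\boldsymbol p^H.$$

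By (18), $\|\mathbb E\boldsymbol p\boldsymbol p^H\|^{1/2}\le1+\|\mathbb E\boldsymbol r\boldsymbol r^H\|^{1/2}=1+o(1)$. Lemma 1 therefore applies with $\gamma=\max\{\theta,e^{\kappa\theta}-1\}+o(1)$, and yields

$$\mathbb P\{\lambda_1(\hat{\boldsymbol R}_y)>\delta'\}\le\sum_{k=0}^K\dim W_k\,\exp\Big(-\frac{(1+2\varepsilon)\Lambda}{\max\{k,m\}}\Big). \tag{20}$$

A nonzero term has $k\le\ell+\log(C\ell^4)=(1+o(1))\ell$. For such $k$, put $k'=\min\{\max\{k,m\},\ell\}$. By (6), $\Lambda/k'\ge L-k'\ge L-k-m$, and also $\Lambda/k'\ge L/4$. For large $M$ it follows that

$$\frac{(1+2\varepsilon)\Lambda}{\max\{k,m\}}\ge\frac{(1+\varepsilon)\Lambda}{k'}\ge L-k-m+\frac{\varepsilon L}4.$$

Since $Me^{-L}=\alpha$ and $L\ge\ell$, the sum (20) is at most $\alpha(K+1)C\ell^4e^{m-\varepsilon\ell/4}=o(\alpha)$. Together with (17) and (19), this proves the lemma. □

**Lemma 3** (Misdetections of the weighted detector)**.** *Fix $0<\kappa\le1$, $\rho>0$ and $\delta<\kappa+\rho$. For large $M$, the detector $T_\kappa$ with threshold $\delta$ has $P_{MD}=O(M\ell/N)$.*

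*Proof.* The statistic is at least the sample mean of $\omega(\boldsymbol x)|\zeta|^2$, where $\zeta=\boldsymbol u^H\boldsymbol x=\sqrt\rho\,s+\boldsymbol u^H\boldsymbol v$. Let $F$ be the event that both $\|\boldsymbol v\|^2$ and $\rho|s|^2$ are at most $M\sqrt\ell/4$. On $F$ we have $\omega=1$. By independence and the symmetry of $s$, the cross term in $\mathbb E[|\zeta|^21_F]$ vanishes. Also $\mathbb P\{\|\boldsymbol v\|^2>M\sqrt\ell/4\}\le4/\sqrt\ell$, so $\mathbb E[|\zeta|^21_F]\ge\rho-o(1)$. Therefore

$$\mathbb E[\omega|\zeta|^2]\ge\kappa(1+\rho)+(1-\kappa)\rho-o(1)=\kappa+\rho-o(1).$$

By (15),

$$\mathbb E|\boldsymbol u^H\boldsymbol v|^4\le\mathbb E\big[\|\boldsymbol v\|^2|\boldsymbol u^H\boldsymbol v|^2\big]\le\sigma^2MK+\sum_{k>K}\sigma^2Mk\operatorname{tr}\boldsymbol R_k=O(M\ell).$$

Thus $\mathbb E|\zeta|^4=O(M\ell)$, and Chebyshev's inequality gives the claim. □

The unfavorable noise contains a plane-wave interferer that changes direction at each snapshot. A small set of directions receives only rare, strong bursts.

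Let $\boldsymbol f_1,\dots,\boldsymbol f_M$ be the orthonormal Fourier basis, whose entries have modulus $M^{-1/2}$. Put

$$d=\lceil Me^{-t}\rceil,\qquad p=\frac1{\sigma^2M(t+1/2)}.$$

Then $\alpha e^{L-t}=Me^{-t}\le d\le2Me^{-t}\le2\sqrt M$.

Let $\nu$ be the uniform law on the annulus $\sigma^2t\le|z|^2\le\sigma^2(t+1)$. Its power is $1/(Mp)$. Let $\mu_\tau$ be the law of an RV that is $\mathcal{CN}(0,\sigma^2\tau)$ with probability $\sigma^{-2}$ and zero otherwise. It has power $\tau$ and is $\sigma^2\tau$-SG.

For large $M$ and $1-d/M\le\tau\le1$, we have $(t+1)/\tau\le t+2$. Comparing densities, and using $dp\le2e^{-t}/(\sigma^2t)$, gives the inequalities between measures

$$\mu_\tau\ge\sigma^{-2}e^{-t-2}\,\nu\ge2dp\,\nu. \tag{21}$$

Given $\boldsymbol w\in[0,1]^d$, put $\bar w=\sum_jw_j$ and $\tau=1-(d-\bar w)/M$. By (21), we may define an amplitude $z$ and a direction $J\in\{1,\dots,M\}$ by

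$$\mathbb P\{z\in\cdot\,,\ J=j\}=\begin{cases}w_j\,p\,\nu,&j\le d,\\ (\mu_\tau-\bar wp\,\nu)/(M-d),&j>d.\end{cases} \tag{22}$$

Let $s_1,\dots,s_d$ be independent copies of the signal symbol, independent of $(z,J)$, and set

$$\boldsymbol v=\sqrt M\,z\,\boldsymbol f_J+\sum_{j\le d}\sqrt{1-w_j}\;s_j\boldsymbol f_j. \tag{23}$$

**Lemma 4** (Admissibility)**.** *For large $M$ and every $\boldsymbol w\in[0,1]^d$, the law of (23) belongs to $\mathcal V_M$. If $\sigma=1$ and the signal is Gaussian, then each $v_i$ is $\mathcal{CN}(0,1)$.*

*Proof.* The amplitude $z$ has law $\mu_\tau$ and is circularly symmetric given $J$. Hence $\boldsymbol v$ is circularly symmetric, and each coordinate of the first term in (23) has law $\mu_\tau$. Each coordinate of the independent second term is $\sigma^2(1-\tau)$-SG, and is $\mathcal{CN}(0,1-\tau)$ for a Gaussian signal. This proves the claims about $v_i$.

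The covariance is diagonal in the Fourier basis. Its eigenvalue is $w_j+(1-w_j)=1$ for $j\le d$, and $(M\tau-\bar w)/(M-d)=1$ for $j>d$. □

Below, $n_j$ denotes the number of snapshots with $J=j$. When $N=\lfloor c\sigma^2M\Lambda\rfloor$ for a fixed $c>0$,

$$Np=(c+o(1))(L-t)\to\infty. \tag{24}$$

*Proof of Theorem 1.* Part (a) is Lemma 2 with $\kappa=1$ and $\theta=\log\delta$.

For part (b), use (23) with all $w_j=1$. Choose $\delta'>\delta$ and $\varepsilon>0$ with $cH(\delta')<1-\varepsilon$, and put $n_*=\lceil\delta'Np\rceil$. For $j\le d$,

$$\hat\lambda_1\ge\boldsymbol f_j^H\hat{\boldsymbol R}_x\boldsymbol f_j\ge\frac{n_j\sigma^2Mt}N=(1-o(1))\frac{n_j}{Np}.$$

So a false alarm occurs whenever $n_j\ge n_*$ for some $j\le d$. Each such $n_j$ is binomial with parameters $N$ and $p$. Since $p\to0$ and $Np\to\infty$, Stirling's formula gives

$$\mathbb P\{n_j\ge n_*\}\ge\frac{((N-n_*)p)^{n_*}}{n_*!}(1-p)^N=e^{-(H(\delta')+o(1))Np}\ge e^{-(1-\varepsilon)(L-t)}.$$

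Multinomial counts are negatively associated [13]. Hence, for large $M$,

$$\mathbb P\{\max_{j\le d}n_j<n_*\}\le\prod_{j\le d}\mathbb P\{n_j<n_*\}\le\exp\big(-\alpha e^{\varepsilon(L-t)}\big)\le e^{-2\alpha}<1-\alpha.$$

This proves (b).

To prove (8), first let $cH(1+\rho)>1$. Choose $\delta\in(1,1+\rho)$ with $cH(\delta)>1$. Part (a) and Lemma 3 give (3) for all $N\ge c\sigma^2M\Lambda$.

Now let $cH(1+\rho)<1$ and $N=\lfloor c\sigma^2M\Lambda\rfloor$. Choose $\delta>1+\rho$ with $cH(\delta)<1$. By (b), every threshold up to $\delta$ has $P_{FA}>\alpha$. For larger thresholds, consider $\mathcal H_1$ with noise $\mathcal{CN}(0,\boldsymbol I)$. Since $N/M\to\infty$, we have $\|\hat{\boldsymbol R}_v-\boldsymbol I\|\to0$ in probability [2]. The vector $\frac1N\sum_n\bar s[n]\boldsymbol v[n]$ has mean square norm $M/N\to0$. So $\hat\lambda_1\to1+\rho$ in probability, and all thresholds above $\delta$ have $P_{MD}\to1$. □

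The remaining lower bounds use the truncated second moment method [14]. Let $P_0$ and $P$ be probability laws, and let $0\le Z\le dP/dP_0$. For a test $\psi\in[0,1]$ with $\mathbb E_0\psi\le\alpha$, the Cauchy–Schwarz inequality gives

$$\mathbb E_P\psi\le\mathbb E_0[\psi Z]+1-\mathbb E_0Z\le\alpha+\sqrt{\alpha\operatorname{Var}_0Z}+1-\mathbb E_0Z. \tag{25}$$

*Proof of Theorem 2.* For the upper bound, take $\kappa$ from (10) and $\theta=\rho/(1-\rho)$. Then $0<\kappa<1$ and $e^{\kappa\theta}-1=\theta$. The bracket in (13) equals $\theta(\delta-1)$, which tends to $D(\rho)$ as $\delta\uparrow\kappa+\rho$. For any $c>1/D(\rho)$ we can therefore choose $\delta$ so that Lemmas 2 and 3 both apply.

For the lower bound, we may take $N=\lfloor c\sigma^2M\Lambda\rfloor$, because a detector can discard samples. Choose $\varepsilon>0$ with $cD(\rho)<1-\varepsilon$.

*Step 1: hiding the signal.* Under $\mathcal H_0$, use (23) with all $w_i=1-\rho$. For the $j$-th alternative, $j\le d$, change $w_j$ to 1 and transmit along $\boldsymbol u=\boldsymbol f_j$. In all $d+1$ cases a snapshot has the form

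$$\boldsymbol x=\sqrt M\,z\,\boldsymbol f_J+\sqrt\rho\sum_{i\le d}s_i\boldsymbol f_i.$$

The second term is independent of $(z,J)$ and has the same law in every case. Any detector thus induces a randomized test based on the $N$ pairs $(z,J)$, with the same error probabilities. Let $P_0,P_1,\dots,P_d$ be the laws of these $N$ pairs, and let $Z_j=dP_j/dP_0$.

*Step 2: likelihood ratios.* Put $\tau_0=1-\rho d/M$ and $\tau_1=\tau_0+\rho/M$. The measure $\mathbb P\{z\in\cdot\,,J>d\}$ equals $\pi_0$ under the null and $\pi_1$ under every alternative, where

$$\pi_0=\mu_{\tau_0}-(1-\rho)dp\,\nu,\qquad\pi_1=\pi_0+(\mu_{\tau_1}-\mu_{\tau_0})-\rho p\,\nu.$$

By (21), $\pi_0\ge\mu_{\tau_0}/2$, so $g=d\pi_1/d\pi_0$ exists. The likelihood ratio of one pair for alternative $j$ equals $1/(1-\rho)$ if $J=j$, equals $g(z)$ if $J>d$, and equals 1 otherwise. With $\chi=\int(g-1)^2d\pi_0$, it follows that

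$$\mathbb E_0[Z_iZ_j]=(1+\chi)^N\le e^{N\chi}\qquad(i\ne j). \tag{26}$$

A Gaussian integral and (21) give

$$\int\Big(\frac{d\mu_{\tau_1}}{d\mu_{\tau_0}}-1\Big)^2d\mu_{\tau_0}=\frac{(\tau_1-\tau_0)^2}{\sigma^2\tau_1(2\tau_0-\tau_1)}=O(M^{-2}),\qquad\int\Big(\frac{d\nu}{d\mu_{\tau_0}}\Big)^2d\mu_{\tau_0}\le\sigma^2e^{t+2}.$$

Using $\pi_0\ge\mu_{\tau_0}/2$ and $\sqrt M\le e^t\le M$, we get

$$\chi=O(M^{-2}+p^2e^t)=O(p^2e^t)=o(p),\qquad N\chi=O\Big(\frac{Le^t}{M\ell}\Big).$$

If $\alpha\ge M^{-1/2}$, then $L\le3\ell/2$ and $e^t\le M^{3/4}$, so $N\chi=O(M^{-1/4})$. Otherwise $L\le3\log(1/\alpha)$, so $N\chi=O(\log(1/\alpha)/\ell)$. In both cases $N\chi=o(\log(1/\alpha))$. Hence

$$\alpha(e^{N\chi}-1)\le\alpha N\chi\,e^{N\chi}\le o(1)\,\sqrt\alpha\,\log(1/\alpha)\to0. \tag{27}$$

*Step 3: truncation.* Write $Z_j=(1-\rho)^{-n_j}Y$, where $Y$ is the product of $g(z)$ over the snapshots with $J>d$. Under $P_j$, the count $n_j$ is binomial with parameters $N$ and $p$, so $n_j/(Np)\to1$ in probability. Since $\int(g-1)d\pi_0=-\rho p$,

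$$\mathbb E_jY=\Big(1+\int(g-1)\,d\pi_1\Big)^N=(1+\chi-\rho p)^N\le e^{-(\rho-o(1))Np}.$$

By Markov's inequality, $\log Z_j\le(D(\rho)+o(1))Np$ with $P_j$-probability tending to one. Put $B=e^{(1-\varepsilon)(L-t)}$. By (24), $P_j\{Z_j\le B\}\to1$, and this probability does not depend on $j$.

Let $Z=\frac1d\sum_jZ_j1\{Z_j\le B\}$. Then $\mathbb E_0Z\to1$, and (26) gives $\mathbb E_0Z^2\le B/d+e^{N\chi}$. Since $\alpha B/d\le e^{-\varepsilon(L-t)}\to0$, (27) implies $\alpha\operatorname{Var}_0Z\to0$.

Apply (25) with $P=\frac1d\sum_jP_j$. The average detection probability over the $d$ alternatives is at most $\alpha+o(1)$. Thus $P_{MD}\ge1-\alpha-o(1)$, which exceeds $\beta$ for large $M$. □

*Proof of Theorem 3.* Fix $\delta\in(1,\rho)$. Under $\mathcal H_1$, take $\boldsymbol Q=\boldsymbol u\boldsymbol u^H$ in (5). Restrict to the event that both $\rho|s|^2$ and $|\boldsymbol u^H\boldsymbol v|^2$ are at most $\xi/4$. As in Lemma 3,

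$$\mathbb E\min\{|\boldsymbol u^H\boldsymbol x|^2,\xi\}\ge\rho\,\mathbb E\big[|s|^21\{\rho|s|^2\le\xi/4\}\big]\,(1-4/\xi).$$

Fix $\xi$ so that the right side exceeds $\delta$. Chebyshev's inequality then gives $P_{MD}=O(1/N)$.

Under $\mathcal H_0$ we reduce to rank one by Gaussian rounding, a device used in robust mean estimation [15]. Let $\boldsymbol g\sim\mathcal{CN}(0,\boldsymbol Q)$ and $\boldsymbol e=\boldsymbol g/\|\boldsymbol g\|$. Given $\boldsymbol x$, the RV $|\boldsymbol g^H\boldsymbol x|^2$ has the law of $r\mathcal E$, where $r=\boldsymbol x^H\boldsymbol Q\boldsymbol x$ and $\mathcal E$ is standard exponential. For $k>0$, we have $\min\{r,\xi\}\min\{\mathcal E,k\}\le\min\{r\mathcal E,k\xi\}$. Therefore

$$(1-e^{-k})\min\{r,\xi\}\le\mathbb E_g\min\{|\boldsymbol g^H\boldsymbol x|^2,k\xi\}\le\mathbb E_g\big[(\|\boldsymbol g\|^2+1/k)\min\{|\boldsymbol e^H\boldsymbol x|^2,k^2\xi\}\big].$$

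Average over the snapshots, use $\mathbb E\|\boldsymbol g\|^2=1$, and split $\boldsymbol e^H\boldsymbol x$ into its real and imaginary parts. This gives

$$T_{\rm clip}\le\frac{1+1/k}{1-e^{-k}}\cdot2U,\qquad U=\sup_{\|\boldsymbol e\|=1}\frac1N\sum_n\min\{(\Re\,\boldsymbol e^H\boldsymbol v[n])^2,k^2\xi\}.$$

Fix $k$ so that the fraction is below $\delta$. Each summand of $U$ has mean at most $1/2$ by circular symmetry, and is a $2k\sqrt\xi$-Lipschitz function of $\Re\,\boldsymbol e^H\boldsymbol v[n]$. With independent random signs $\epsilon_n$, symmetrization and contraction [16] give

$$\mathbb EU\le\frac12+4k\sqrt\xi\;\mathbb E\Big\|\frac1N\sum_n\epsilon_n\boldsymbol v[n]\Big\|\le\frac12+4k\sqrt{\xi M/N}.$$

The bounded differences inequality [16] gives $\mathbb P\{U>\mathbb EU+\eta\}\le e^{-2N\eta^2/(k^4\xi^2)}$ for all $\eta>0$. So (3) holds once $N$ is a large enough constant multiple of $M+\log(1/\alpha)$.

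The converse is a standard argument with noise $\mathcal{CN}(0,\boldsymbol I)$; compare [17] for Gaussian signals. By convexity, the Kullback–Leibler divergence of $\mathcal H_1$ from $\mathcal H_0$ is at most $N\rho$. By data processing, (3) forces $N\rho\ge(1-\beta)\log(1/\alpha)-\log2$.

It remains to exclude $N\le\eta^2M$ for a small constant $\eta$. Draw $\boldsymbol u$ uniformly from the sphere, and write $\boldsymbol s=(s[1],\dots,s[N])$. Let $Z$ be the likelihood ratio given $(\boldsymbol u,\boldsymbol s)$, multiplied by $1\{\|\boldsymbol s\|^2\le\eta M\}$ and averaged over $(\boldsymbol u,\boldsymbol s)$. Then $\mathbb E_0Z\ge1-\eta$.

Let $(\boldsymbol u',\boldsymbol s')$ be an independent copy. The circularly symmetric RV $\boldsymbol u^H\boldsymbol u'$ is $M^{-1}$-SG, because $\mathbb E|\boldsymbol u^H\boldsymbol u'|^{2i}\le i!/M^i$ for all $i$. Given $\boldsymbol s$, the RV $\boldsymbol s^H\boldsymbol s'$ is $\sigma^2\|\boldsymbol s\|^2$-SG. By (1) and (14),

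$$\mathbb E_0Z^2\le\mathbb E\big[e^{2\rho\Re(\boldsymbol u^H\boldsymbol u'\,\boldsymbol s^H\boldsymbol s')}1\{\|\boldsymbol s\|^2\le\eta M\}\big]\le\mathbb E\big[e^{\rho^2|\boldsymbol s^H\boldsymbol s'|^2/M}1\{\|\boldsymbol s\|^2\le\eta M\}\big]\le\frac1{1-\rho^2\sigma^2\eta}.$$

By (25), the average detection probability is at most $\frac12+O(\sqrt\eta)$. For small $\eta$ this is below $1-\beta$. □

## 4. NUMERICAL RESULTS

Table 1 evaluates the leading constants of Theorems 1–3. They describe the limit $M\to\infty$ and should not be read as predictions for small arrays. At low SNR, the limiting ratio $N_\lambda/N_{\rm opt}$ is $D(\rho)/H(1+\rho)=1+\rho+O(\rho^2)$. At $-10$ dB, the $\hat\lambda_1$ detector thus needs only about 11% more samples than the best detector.

**Table 1.** Limiting sample sizes, in units of $\sigma^2M\Lambda$.

| $\rho$ | $N_\lambda$ | $N_{\rm opt}$ | Ratio | Weight $\kappa$ |
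|---|---|---|---|---|
| 0.1 | 206.6 | 186.5 | 1.11 | 0.948 |
| 0.5 | 9.24 | 5.18 | 1.79 | 0.693 |
| 0.9 | 3.13 | 0.713 | 4.39 | 0.256 |
| 2 | 0.772 | 0 | $\infty$ | – |

Dependence already matters for $M=4$, the array size simulated in [1]. Let $\boldsymbol v=2z\boldsymbol f_J$, where $z\sim\mathcal{CN}(0,1)$ and $J$ is independent and uniform on $\{1,2,3,4\}$. The channels are uncorrelated standard Gaussians. The RV $|\boldsymbol f_1^H\boldsymbol v|^2$ has moment generating function $(1-3\theta)/(1-4\theta)$ for $\theta<1/4$. By Cramér's theorem, the false-alarm exponent per sample at $\delta=1.1$ is at most

$$\sup_{0<\theta<1/4}\Big\{1.1\,\theta-\log\frac{1-3\theta}{1-4\theta}\Big\}\approx6.8\times10^{-4}.$$

The expression in [1, eq. (16)] has exponent $1.22\times10^{-3}$ at these parameters. For large $N$, this noise therefore produces more false alarms than that expression allows.

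## 5. CONCLUSION

We determined the worst-case sample size for detecting one source with a large array whose noise channels are uncorrelated and individually SG. At fixed error levels, the largest eigenvalue detector needs order $M\log^2M$ samples at every fixed SNR. Below 0 dB no detector can improve this order, and a two-level weighting of the snapshots achieves the optimal constant. Above 0 dB a clipped detector needs only order $M$ samples. The optimal sample size at exactly 0 dB, and the leading constant above 0 dB, are not determined here.
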